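\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Stable minimal convex majorants:\\ a sharp bound and counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gorokhovik proved that a real-valued upper semicontinuous function on a normed space which has a Lipschitz majorant is the lower envelope of its Lipschitz minimal convex majorants. We ask how far minimality can be strengthened to stability: a convex majorant that exceeds the given one only slightly must be close to it on bounded sets. In dimension $n\ge2$, every Lipschitz positively homogeneous function has a minimal majorant with stability constant $n-1$, and this constant is sharp for every norm. In superreflexive spaces the envelope theorem holds with stable majorants. On every Banach space containing $\ell_1^n$ uniformly we construct a Lipschitz positively homogeneous function with no stable majorant at all. Thus the stronger theorem holds in a Banach lattice exactly when it is superreflexive. Finally, every infinite-dimensional Banach space carries a Lipschitz function with an isolated minimal convex majorant that touches it nowhere. Hence the Bishop--Phelps density theorem extends to minimal convex majorants of all Lipschitz functions only in finite dimensions.
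\end{abstract}

\noindent\textbf{AMS classification:} 49J52, 46B20, 52A41

\section{Introduction}

A continuous concave function on a Banach space is the lower envelope of its minimal affine majorants, which are described by the Legendre--Fenchel transformation. Two further facts make this classical representation usable. An affine majorant that exceeds a minimal one only slightly is close to it. Moreover, by the Bishop--Phelps theorem in the form given by Br{\o}ndsted and Rockafellar \cite{BR}, each minimal affine majorant is a limit of majorants that touch the function.

Demyanov and Rubinov \cite{DR95} represented every upper semicontinuous positively homogeneous (p.h.) function on a Hilbert space as a lower envelope of continuous sublinear functions, and Uderzo \cite{Ud} did the same in uniformly convex spaces. Gorokhovik \cite{G} removed both the geometric assumption and the homogeneity. He showed that on any normed space an upper semicontinuous function $f$ having a Lipschitz majorant is the lower envelope of the family $\Sigma^+_{Lip}(f)$ of its Lipschitz \emph{minimal} convex majorants. He proposed this family as an extension of the Legendre--Fenchel transform, and he defined the Demyanov--Rubinov superdifferential by applying it to a directional derivative. One half of the Br{\o}ndsted--Rockafellar theorem, the density of support points, is known to hold in this setting when the space is complete \cite[Theorem 3.11]{G22}.

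We examine whether the two facts above also extend. A minimal convex majorant will be called \emph{stable} if every convex majorant that exceeds it only slightly is close to it on bounded sets. Although the theorem of \cite{G} does not depend on the geometry of the space, its version for stable majorants does. We treat only majorants; the statements for maximal concave minorants and subdifferentials follow by a change of sign.

We now describe the results section by section.

Section \ref{s2} contains the definition of stability and its first consequences. Stable majorants persist under perturbations of the function and can be approximated by majorants touching it. Conditions of this type are known in vector optimization as strict minimality \cite{Bed} and, in a Lipschitz form, as proper efficiency \cite{Geo}. We know of no earlier study of them for convex majorants.

In Section \ref{s3} we show that a Lipschitz p.h. function on a normed space of dimension $n\ge2$ has a minimal sublinear majorant $\varphi$ such that, for all its sublinear majorants $\psi$ and all $\delta\ge0$,
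\[
\psi\le\varphi+\delta\|\cdot\|\quad\Longrightarrow\quad\psi\ge\varphi-(n-1)\delta\|\cdot\|.
\]
For no norm can $n-1$ be replaced by a smaller number (Theorem \ref{tA}).

In Section \ref{s4} we prove that in superreflexive spaces the stable majorants suffice for the lower envelope representation (Theorem \ref{tB}).

Section \ref{s5} contains the main counterexample. If a Banach space contains $\ell_1^n$ uniformly, as $c_0$, $\ell_1$, $L_1[0,1]$, $C[0,1]$ and some reflexive spaces do, then it carries a $1$-Lipschitz p.h. function none of whose minimal majorants is stable (Theorem \ref{tC}). Each of them can be lowered by almost $1$ at a point of the unit ball, at the price of an arbitrarily small increase elsewhere. The constant $1$ is the best possible for this class of spaces. These results settle the question for Banach lattices. They leave open the non-superreflexive spaces that do not contain $\ell_1^n$ uniformly.

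In Section \ref{s6} we construct isolated minimal convex majorants on every infinite-dimensional Banach space (Theorem \ref{tD}). They show that the other half of the Br{\o}ndsted--Rockafellar theorem fails, even in Hilbert space, and that a Demyanov--Rubinov superdifferential can be disconnected.

\section{Stable minimal convex majorants of functions}\label{s2}

Throughout, $X$ is a real Banach space, $B_R$ is its closed ball of radius $R$ about the origin, and $B^*$ is the closed unit ball of $X^*$. Inequalities between functions are pointwise. We put
\[
w(x):=\max\{1,\|x\|\}.
\]

For $f:X\to\R$ let $\Sigma^+(f)$ be the family of minimal elements among the convex majorants of $f$, and let $\Sigma^+_{Lip}(f)$ consist of its Lipschitz members. For a p.h. function $p$ we write $S^+_C(p)$ for $\Sigma^+_{Lip}(p)$. A function is \emph{Lipschitz bounded from above} if it has a Lipschitz majorant. We use the following results of \cite{G}.

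\begin{itemize}
\item[(G1)] Every convex majorant of $f$ lies above a member of $\Sigma^+(f)$. If $f$ is p.h., all members of $\Sigma^+(f)$ are sublinear (Theorems 3.2 and 3.4).
\item[(G2)] If $f$ is $k$-Lipschitz, so is every member of $\Sigma^+(f)$. A real-valued convex function lying below a $k$-Lipschitz convex function is $k$-Lipschitz (Theorem 4.1 and Lemma 4.4).
\item[(G3)] If $f$ is upper semicontinuous and Lipschitz bounded from above, it is the lower envelope of $\Sigma^+_{Lip}(f)$ (Theorem 4.8).
\end{itemize}

We also use the sandwich theorem \cite{BV}: between a real-valued concave function and a continuous convex majorant of it there is a continuous affine function. In particular, if $S\subset X^*$ is a polytope and $\varphi$ is continuous and sublinear, then
\begin{equation}\label{sand}
\min_{v\in S}v(x)\le\varphi(x)\ \text{ for all }x\in X\quad\Longrightarrow\quad c\le\varphi\ \text{ for some }c\in S .
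\end{equation}
Indeed, the affine function $c$ in between vanishes at $0$, and it cannot be strictly separated from $S$ by a point of $X$.

We call $g\in\Sigma^+_{Lip}(f)$ \emph{stable} if for all $R,\varepsilon>0$ there is $\delta>0$ such that, for every convex majorant $h$ of $f$,
\begin{equation}\label{stab}
h\le g+\delta w\quad\Longrightarrow\quad h\ge g-\varepsilon\ \text{ on }B_R .
\end{equation}
The family of stable majorants is denoted by $\Sigma^+_{st}(f)$. It is unchanged by equivalent renorming. A Lipschitz convex majorant with this property is automatically minimal.

For a p.h. function $p$, a majorant $\varphi\in S^+_C(p)$ is stable if and only if for each $\varepsilon>0$ there is $\delta>0$ such that every sublinear majorant $\psi\le\varphi+\delta\|\cdot\|$ satisfies $\psi\ge\varphi-\varepsilon\|\cdot\|$. This follows from (G1), since for sublinear $\psi$ the inequalities $\psi\le\varphi+\delta w$ and $\psi\le\varphi+\delta\|\cdot\|$ are equivalent.

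\begin{proposition}\label{p1}
Let $g\in\Sigma^+_{Lip}(f)$. If $h_n\le g+\delta_nw$ are convex majorants of $f$ and $\delta_n\to0$, then $h_n\to g$ pointwise. If $X$ is finite-dimensional, or if $g$ is affine, then $g$ is stable.
\end{proposition}

\begin{proof}
The functions $h_n$ lie in a compact subset of $\R^X$. Each of their cluster points is a convex majorant of $f$ below $g$, and so equals $g$. This proves the pointwise convergence.

By (G2) the $h_n$ have a common Lipschitz constant, so in finite dimensions they converge uniformly on bounded sets. If $g$ is affine, the same conclusion follows from
\[
h_n(x)\ge2h_n(0)-h_n(-x)\ge g(x)-2\bigl(g(0)-h_n(0)\bigr)-\delta_nw(x).\qedhere
\]
\end{proof}

Thus for concave $f$, whose Lipschitz minimal convex majorants are affine, stability is no restriction. A majorant $g$ of $f$ will be called \emph{supporting} if $g(x)=f(x)$ for some $x\in X$.

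\begin{proposition}\label{p2}
Let $g\in\Sigma^+_{st}(f)$.

$(i)$ If $|f_n-f|\le\delta_nw$ and $\delta_n\to0$, there are $g_n\in\Sigma^+_{Lip}(f_n)$ converging to $g$ uniformly on bounded sets.

$(ii)$ If $f$ is upper semicontinuous, $g$ is the limit, uniformly on bounded sets, of a sequence of supporting members of $\Sigma^+_{Lip}(f)$.
\end{proposition}

\begin{proof}
$(i)$ By (G1) and (G2) there is $g_n\in\Sigma^+_{Lip}(f_n)$ below $g+\delta_nw$. Then $f\le g_n+\delta_nw\le g+2\delta_nw$, and \eqref{stab} applies.

$(ii)$ The function $F:=g-f$ is lower semicontinuous, and $\inf F=0$ by minimality. Given $\varepsilon>0$, take $z$ with $F(z)<\varepsilon$ and put $\lambda:=\varepsilon/w(z)$. Ekeland's principle \cite{Ek} gives a point $y$ with $\lambda\|y-z\|\le\varepsilon$ and $F\ge F(y)-\lambda\|\cdot-y\|$. Hence $g+\lambda\|\cdot-y\|-F(y)$ is a convex majorant of $f$ which touches $f$ at $y$ and lies below $g+3\varepsilon w$. A minimal convex majorant below it has the same two properties. It remains to let $\varepsilon\to0$ and use \eqref{stab}.
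\end{proof}

\section{The sharp stability constant in finite-dimensional spaces}\label{s3}

A majorant $\varphi\in S^+_C(p)$ will be called \emph{$K$-stable} if, for all $\delta\ge0$, every sublinear majorant $\psi\le\varphi+\delta\|\cdot\|$ of $p$ satisfies $\psi\ge\varphi-K\delta\|\cdot\|$.

For a problem with $m$ criteria, Geoffrion \cite{Geo} obtains the analogous trade-off constant $m-1$ by optimizing their sum. Here there is one criterion $\varphi(x)$ for every direction $x$, and the dimension takes the place of their number.

\begin{theorem}\label{tA}
Let $X$ be a normed space of finite dimension $n\ge2$.

$(i)$ Every Lipschitz p.h. function $p:X\to\R$ has an $(n-1)$-stable majorant $\varphi\in S^+_C(p)$.

$(ii)$ For each $K<n-1$ there is a piecewise linear p.h. function on $X$ that has no $K$-stable majorant.
\end{theorem}

\begin{proof}
$(i)$ We may assume that $p$ is $1$-Lipschitz. A linear majorant is $1$-stable, because $\psi(x)\ge-\psi(-x)$ for sublinear $\psi$. So we also assume that $p$ has no linear majorant.

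Let $\mathcal U$ be the set of p.h. functions $u$ with $p\le u\le\|\cdot\|$ whose restrictions to the unit sphere are $1$-Lipschitz. It is convex, and it is compact for uniform convergence on the sphere. Put
\[
(Tu)(x):=\min\Bigl\{\|x\|,\ \sup_{\|x_2\|,\dots,\|x_n\|\le\|x\|}\Bigl[p\Bigl(x+\sum_{i=2}^nx_i\Bigr)-\sum_{i=2}^nu(x_i)\Bigr]\Bigr\}.
\]
The choice $x_i=0$ gives $Tu\ge p$. On the sphere the supremum is taken over a fixed family of $1$-Lipschitz functions of $x$. Hence $T$ maps $\mathcal U$ into itself, and it is continuous. By Schauder's theorem there is $u\in\mathcal U$ with $Tu=u$.

We claim that for all $m$ and all $x_1,\dots,x_m\in X$
\begin{equation}\label{sub}
p(x_1+\dots+x_m)\le u(x_1)+\dots+u(x_m).
\end{equation}
For $m\le n$ we use induction, the case $m=1$ being clear. Let $x_1$ have the largest norm. If $u(x_1)=\|x_1\|$, the induction hypothesis and the Lipschitz condition give \eqref{sub}. Otherwise $u(x_1)$ equals the supremum above, and \eqref{sub} follows after adding zero vectors to the list.

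Suppose that \eqref{sub} fails, and take a counterexample with the least $m$. Then $m>n$ and all $x_i\ne0$. After renumbering, let $x_1,\dots,x_l$ be a minimal linearly dependent subfamily. Thus $l\le n+1$ and $\sum_{i\le l}\alpha_ix_i=0$ with all $\alpha_i\ne0$.

Suppose that the sign of this relation can be chosen so that $\sum_{i\le l}\alpha_iu(x_i)\le0$ and some $\alpha_i<0$. Replace $x_i$ by $(1+s\alpha_i)x_i$ for $i\le l$, with the largest $s$ that keeps all factors nonnegative. This gives a shorter counterexample, which is impossible.

Therefore we may take all $\alpha_i>0$, and the vectors $z_i:=\alpha_ix_i$ satisfy $\sum z_i=0$ and $\sum u(z_i)<0$. Since \eqref{sub} holds for at most $n$ terms, $l=n+1$, and any $n$ of the $z_i$ form a basis. Choose $c>0$ with $\sum(u(z_i)+c)=0$, and define $v\in X^*$ by $v(z_i)=u(z_i)+c$. Every $x\in X$ can be written as $\sum\lambda_iz_i$ with $\min\lambda_i=0$. Then \eqref{sub} for $n$ terms gives $v(x)\ge\sum u(\lambda_iz_i)\ge p(x)$. So $v$ is a linear majorant, contrary to our assumption. This proves \eqref{sub}.

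Let $\varphi(x)$ be the infimum of $\sum u(x_i)$ over all finite decompositions $x=\sum x_i$. By \eqref{sub}, $\varphi$ is sublinear and $p\le\varphi\le u$. Let $\psi\le\varphi+\delta\|\cdot\|$ be a sublinear majorant of $p$. Whenever $\|x_i\|\le\|x\|$ for $i=2,\dots,n$, we have
\[
\psi(x)\ge p\Bigl(x+\sum_{i=2}^nx_i\Bigr)-\sum_{i=2}^n\psi(x_i)
\ge p\Bigl(x+\sum_{i=2}^nx_i\Bigr)-\sum_{i=2}^nu(x_i)-(n-1)\delta\|x\| .
\]
Taking the supremum and using $Tu=u\ge\varphi$, we get $\psi\ge\varphi-(n-1)\delta\|\cdot\|$. The case $\delta=0$ and (G1) show that $\varphi$ is minimal.

$(ii)$ Fix $\varepsilon>0$ and $\ell\in X^*$ of norm one. Choose a basis $e_1,\dots,e_n$ of $X$ with $\ell(e_i)=1$ and $\|e_i\|<1+\varepsilon$. Its coordinate functionals $\xi_i$ satisfy $\sum\xi_i=\ell$. Put $A:=\max\|\xi_i\|$, take $\Lambda\ge\max\{2,nA/\varepsilon\}$, and let
\[
p:=\max\bigl\{\min_i\xi_i,\ -\Lambda\xi_1,\dots,-\Lambda\xi_n\bigr\}.
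\]

Let $\varphi\in S^+_C(p)$. By \eqref{sand}, $\varphi$ lies above a convex combination $a=\sum\alpha_i\xi_i$. Choose $r$ with $\alpha_r>0$, and put
\[
\gamma:=\frac{\alpha_r}{n-1},\qquad b:=\sum_{i\ne r}(\alpha_i+\gamma)\xi_i,\qquad\psi:=\max\{b,-\Lambda\xi_1,\dots,-\Lambda\xi_n\}.
\]
Since $b$ is a convex combination of the $\xi_i$, the function $\psi$ is a sublinear majorant of $p$. With $\lambda:=n\gamma/\Lambda\in(0,1]$ we have
\[
b=a+\gamma\ell-n\gamma\xi_r=\bigl[(1-\lambda)a+\lambda(-\Lambda\xi_r)\bigr]+\lambda a+\gamma\ell\le\varphi+(1+\varepsilon)\gamma\|\cdot\| .
\]
Thus $\psi\le\varphi+\delta\|\cdot\|$ with $\delta:=(1+\varepsilon)\gamma$. On the other hand $\psi(e_r)=0$, so
\[
\varphi(e_r)-\psi(e_r)\ge\alpha_r\ge\frac{n-1}{(1+\varepsilon)^2}\,\delta\|e_r\| .
\]
For small $\varepsilon$ the right-hand side exceeds $K\delta\|e_r\|$.
\end{proof}

\section{The lower envelope representation by stable majorants in superreflexive spaces}\label{s4}

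Theorem \ref{tA} excludes a linear stability estimate independent of the dimension, even for Euclidean norms. Stability itself nevertheless survives in superreflexive spaces. Such a space $X$ is reflexive, and $X^*$ has an equivalent uniformly convex norm $|\cdot|$ \cite{En}. The square of this norm is uniformly convex on bounded sets \cite{BV}.

Let $\A$ be the space of continuous affine functions on $X$. We denote the linear part of $a\in\A$ by $a'$ and put $\|a\|_\A:=\|a'\|+|a(0)|$.

\begin{lemma}\label{l1}
Let $X$ be reflexive, let $D\subset\A$ be convex, and suppose that $H:=\sup_{b\in D}b$ is real-valued. If $a\in\A$, $\delta>0$ and $a\le H+\delta w$, then $a=b+u-r$ with $b\in D$, $\|u\|_\A<2\delta$ and a constant $r\ge0$.
\end{lemma}

\begin{proof}
The functions $b+u-r$ form an open convex subset of $\A$. If $a$ is outside it, the two can be separated by a nonzero $(x,t)\in X\times\R=\A^*$. Necessarily $t\ge0$, and
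\[
a'(x)+ta(0)\ge b'(x)+tb(0)+2\delta\max\{\|x\|,t\}\quad\text{for all }b\in D .
\]
If $t>0$, then $a\ge H+2\delta w$ at $x/t$, a contradiction. If $t=0$, then $x\ne0$ and $H(sx)\le H(0)+s(a'(x)-2\delta\|x\|)$ for $s>0$. This contradicts $a\le H+\delta w$ as $s\to\infty$.
\end{proof}

The next lemma provides stability for one radius and one tolerance.

\begin{lemma}\label{l2}
Let $X$ be superreflexive, let $G$ be a Lipschitz convex majorant of $f:X\to\R$, and let $R\ge1$, $0<\varepsilon\le1$. There are a convex majorant $H$ of $f$ and $\delta>0$ such that $H+\delta w\le G+\varepsilon w$ and every convex majorant $h\le H+\delta w$ of $f$ satisfies $h\ge H-2\varepsilon$ on $B_R$.
\end{lemma}

\begin{proof}
Let $k$ be a Lipschitz constant of $G+w$. By (G2), every convex majorant $h\le G+w$ of $f$ is $k$-Lipschitz. So it has a supporting affine minorant at each point, and $h\ge\beta:=f(0)-kR$ on $B_R$. On the set $U:=\{a\in\A\mid a\le G+w\}$ we have $\|a'\|\le k$ and $a(0)\le G(0)+1$. Choose $\kappa>0$ so that the convex function
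\[
Q(a):=\kappa\bigl(|a'|^2+e^{a(0)}\bigr)
\]
is at most $\varepsilon$ on $U$.

There is $\eta>0$ such that for $a,b\in U$
\begin{equation}\label{uc}
Q(a)+Q(b)-2Q\Bigl(\frac{a+b}2\Bigr)\le5\eta\quad\Longrightarrow\quad b\le\max\{a+\varepsilon,\beta\}\ \text{ on }B_R .
\end{equation}
Indeed, the expression on the left is $\kappa$ times the sum of the nonnegative quantities
\[
|a'|^2+|b'|^2-2\Bigl|\frac{a'+b'}2\Bigr|^2\qquad\text{and}\qquad\bigl(e^{a(0)/2}-e^{b(0)/2}\bigr)^2 .
\]
If $b(0)\le\beta-kR$, then $b\le\beta$ on $B_R$. Otherwise, for $\eta$ small independently of $a$ and $b$, we obtain $\|a'-b'\|\le\varepsilon/(2R)$ and $b(0)-a(0)\le\varepsilon/2$.

Call $P=(H,\delta)$ \emph{admissible} if $H$ is a convex majorant of $f$, $\delta>0$ and $H+\delta w\le G+\varepsilon w$. Let $\lambda_P$ be the lower envelope of all convex majorants $h\le H+\delta w$ of $f$. Then $\beta\le\lambda_P\le H$ on $B_R$. Writing $s_+:=\max\{s,0\}$, put
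\begin{gather*}
S_x:=\{a\in\A\mid a(x)\ge f(x)\},\qquad d_P(a):=\sup_{B_R}\,(a-\lambda_P)_+,\\
m(P):=\sup_{x\in X}\ \inf\{d_P(a)+Q(a)\mid a\in S_x,\ a\le H\}.
\end{gather*}
The number $m(P)$ is finite, since each infimum is taken over a nonempty subset of $U$. We shall construct from $P$ an admissible $P_1=(H_1,\delta_1)$ such that
\begin{equation}\label{step}
\max\Bigl\{m(P_1),\ \sup_{B_R}\,(H_1-\lambda_{P_1})\Bigr\}\le\max\{m(P)-\eta,\ 2\varepsilon\}.
\end{equation}
As $\eta$ does not depend on $P$, finitely many such steps starting from $(G,\varepsilon)$ prove the lemma.

Write $m:=m(P)$ and consider on $\A$ the function
\[
\Phi(a):=d_P(a)+Q(a)+\frac{2(m+\eta)}{\delta}\,\sup_X\frac{(a-H)_+}{w}.
\]
Both $\Phi$ and $\Phi-Q$ are convex. Also $\mu_x:=\inf_{S_x}\Phi\le m$ for every $x$. Choose $b_x\in S_x$ with $\Phi(b_x)\le\mu_x+\eta$, and put
\[
D:=\operatorname{conv}\{b_x\mid x\in X\},\qquad H_1:=\sup_{x\in X}b_x .
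\]
On $D$ we have $\Phi\le m+\eta$. The last term of $\Phi$ therefore gives $f\le H_1\le H+\frac\delta2w$, and $D\subset U$.

The function $\Phi$ is Lipschitz on the $1$-neighbourhood of $U$, and it does not increase when a nonnegative constant is subtracted from its argument. By Lemma \ref{l1} there is $\delta_1\in(0,\delta/2]$ such that
\begin{equation}\label{phi}
\Phi(a)\le m+2\eta\quad\text{for all }a\in\A\text{ with }a\le H_1+\delta_1w .
\end{equation}
Since $H_1+\delta_1w\le H+\delta w$, the pair $P_1$ is admissible and $d_{P_1}\le d_P$. To obtain \eqref{step} it suffices to check that, for each $x\in X$,
\begin{equation}\label{each}
d_{P_1}(b_x)+Q(b_x)\le\max\{m-\eta,2\varepsilon\}.
\end{equation}

If $\mu_x\le m-2\eta$, the left-hand side is at most $\Phi(b_x)\le m-\eta$.

Now let $\mu_x>m-2\eta$. Take any convex majorant $h\le H_1+\delta_1w$ of $f$, and an affine minorant $a\in\A$ of $h$ with $a(x)=h(x)$. Then $a\in S_x\cap U$, and $\Phi(a)\le\mu_x+4\eta$ by \eqref{phi}. The midpoint $c$ of $a$ and $b_x$ lies in $S_x$, so
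\[
Q(a)+Q(b_x)-2Q(c)\le\Phi(a)+\Phi(b_x)-2\Phi(c)\le5\eta .
\]
By \eqref{uc}, $b_x\le h+\varepsilon$ on $B_R$. As $h$ was arbitrary, $d_{P_1}(b_x)\le\varepsilon$. Together with $Q(b_x)\le\varepsilon$ this proves \eqref{each}.
\end{proof}

It remains to iterate the lemma with decreasing tolerances, as is customary in proofs of variational principles.

\begin{theorem}\label{tB}
Let $X$ be a superreflexive Banach space and let $f:X\to\R$.

$(i)$ For every Lipschitz convex majorant $G$ of $f$ and every $\varepsilon>0$ there is $g\in\Sigma^+_{st}(f)$ with $g\le G+\varepsilon w$.

$(ii)$ The function $f$ is upper semicontinuous and Lipschitz bounded from above if and only if $\Sigma^+_{st}(f)\ne\varnothing$ and
\begin{equation}\label{env}
f(x)=\inf_{g\in\Sigma^+_{st}(f)}g(x)\quad\text{for all }x\in X .
\end{equation}
\end{theorem}

\begin{proof}
Put $H_0:=G$ and $\delta_0:=\min\{\varepsilon,1\}$. Apply Lemma \ref{l2} to $H_{n-1}$, with radius $n$ and tolerance $\delta_{n-1}/2$, to obtain $(H_n,\delta_n)$. Decreasing $\delta_n$, we may assume that $\delta_n\le\delta_{n-1}/2$. Thus
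\[
H_n+\delta_nw\le H_{n-1}+\tfrac12\delta_{n-1}w,
\]
and every convex majorant $h\le H_n+\delta_nw$ satisfies $h\ge H_n-\delta_{n-1}$ on $B_n$.

The functions $H_n+\delta_nw$ decrease to a convex majorant $g$ of $f$, and $g\le H_n+\frac12\delta_nw$ for all $n\ge0$. In particular $g\le G+\varepsilon w$, and $g$ is Lipschitz. If $h\le g+\frac12\delta_nw$ is a convex majorant and $1\le R\le n$, then
\[
h\ge H_n-\delta_{n-1}\ge g-\delta_{n-1}-\delta_nR\quad\text{on }B_R .
\]
Hence $g$ is stable, which proves $(i)$.

The necessity in $(ii)$ follows from $(i)$ and (G3). The sufficiency holds because the members of $\Sigma^+_{st}(f)$ are Lipschitz.
\end{proof}

\section{Positively homogeneous functions without stable majorants}\label{s5}

For $0<\theta<1$, call $u_1,\dots,u_n\in B_1$ a \emph{$\theta$-system} if $\|\sum\alpha_iu_i\|\ge\theta\sum|\alpha_i|$ for all real $\alpha_i$. The space $X$ \emph{contains $\ell_1^n$ uniformly} if it has arbitrarily long $\theta$-systems for every such $\theta$. The role of this condition can be seen in a finite-dimensional example.

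\begin{example}
On $\ell_1^n$, $n\ge2$, consider the $1$-Lipschitz function
\[
p(x):=\frac1{n-1}\sum_{i<j}\min\{|x_i|,|x_j|\}.
\]
Since $p(e_1+\dots+e_n)=n/2$, every sublinear majorant $\varphi$ has $\varphi(e_r)\ge1/2$ for some $r$. However, $p(z+\tau e_r)\le p(z)+\|z\|/(n-1)$ for all $z$ and all real $\tau$. Therefore
\[
\psi(x):=\inf_{\tau\in\R}\Bigl[\varphi(x-\tau e_r)+\frac{\|x-\tau e_r\|}{n-1}\Bigr]
\]
is a sublinear majorant with $\psi\le\varphi+\|\cdot\|/(n-1)$ and $\psi(e_r)=0$. The decrease at $e_r$ stays at least $1/2$ as $n\to\infty$.
\end{example}

To combine infinitely many examples of this kind in one space, we need almost biorthogonal blocks. For $k\ge2$ let $I_k:=\{1,\dots,k^2\}$ and $\theta_k:=1-1/k$. For $t\subset I_k$ put $\sigma_t(i):=-1$ if $i\in t$, and $\sigma_t(i):=1$ otherwise.

\begin{lemma}\label{l3}
If $X$ contains $\ell_1^n$ uniformly, there are $e_{k,i}\in B_1$ and $v_{k,t}\in B^*$, where $k\ge2$, $i\in I_k$ and $t\subset I_k$, such that
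\[
v_{k,t}(e_{k,i})=\theta_k\sigma_t(i),\qquad|v_{l,s}(e_{k,i})|\le1/k\quad\text{for }l\ne k,\ s\subset I_l .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. Let $E\subset B_1$ and $F\subset B^*$ be the finite sets chosen at the earlier stages. It suffices to obtain the required equalities together with $|v(e_{k,i})|\le1/k$ for $v\in F$ and $|v_{k,t}(e)|\le1/k$ for $e\in E$.

In a sufficiently long $\theta_k$-system one can find any prescribed number of disjoint pairs on which every $v\in F$ takes values differing by at most $1/k$. The half-differences of these pairs again form a $\theta_k$-system. So for every $J$ there is a $\theta_k$-system $(u_{i,j})$, $i\in I_k$, $1\le j\le J$, with $|v(u_{i,j})|\le1/k$ for all $v\in F$.

For $t\subset I_k$ and $0\le m\le J$, the Hahn--Banach theorem gives $z_{t,m}\in B^*$ with
\[
z_{t,m}(u_{i,j})=\begin{cases}\theta_k\sigma_t(i),&j\le m,\\-\theta_k\sigma_t(i),&j>m.\end{cases}
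\]
The $J+1$ arrays $(z_{t,m}(e))_{t\subset I_k,\,e\in E}$ lie in a cube that does not depend on $J$. If $J$ is large, there are $m<m'$ whose arrays differ by at most $1/k$ in each entry. Take $e_{k,i}:=u_{i,m'}$ and $v_{k,t}:=\frac12(z_{t,m'}-z_{t,m})$.
\end{proof}

\begin{theorem}\label{tC}
Let $X$ be a Banach space containing $\ell_1^n$ uniformly. There is a $1$-Lipschitz p.h. function $p:X\to\R$ such that for every $\varphi\in S^+_C(p)$ and every $\delta>0$ there are $\psi\in S^+_C(p)$ and $e\in B_1$ with
\[
\psi\le\varphi+\delta\|\cdot\|\qquad\text{and}\qquad\varphi(e)-\psi(e)\ge1-\delta .
\]
In particular, $\Sigma^+_{st}(p)=\varnothing$.
\end{theorem}

\begin{proof}
Take the vectors and functionals of Lemma \ref{l3}. For $t\subset I_k$, let $S_{k,t}\subset B^*$ be the polytope of all functionals $\sum_s\mu(s)v_{k,s}$, where $\mu$ is a probability measure on $\{s\mid t\subset s\subset I_k\}$ such that
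\begin{equation}\label{mean}
\sum_s\mu(s)\,|s\setminus t|\le k .
\end{equation}
Define
\[
p(x):=\sup_{k\ge2,\ t\subset I_k}\ \min_{v\in S_{k,t}}v(x).
\]
This function is p.h. and $1$-Lipschitz.

Let $\varphi\in S^+_C(p)$. By \eqref{sand} there are $c_{l,t}\in S_{l,t}$ with $c_{l,t}\le\varphi$ for all $l$ and $t$. Fix an integer $k\ge\max\{2,4/\delta\}$, and let $\mu$ be a measure as above representing $c_{k,\varnothing}$. By \eqref{mean}, $\sum_{r\in I_k}\mu\{s\mid r\in s\}\le k$. Hence $\mu\{s\mid r\in s\}\le1/k$ for some $r\in I_k$. With $e:=e_{k,r}$ we obtain
\begin{equation}\label{high}
\varphi(e)\ge c_{k,\varnothing}(e)\ge\theta_k(1-2/k)\ge1-3/k .
\end{equation}

For $t\subset I_k$ put
\[
\tilde c_{k,t}:=\frac k{k+1}\,c_{k,t\cup\{r\}}+\frac1{k+1}\,v_{k,t},
\]
and let $\tilde c_{l,t}:=c_{l,t}$ for $l\ne k$. The functional $c_{k,t\cup\{r\}}$ is represented by a measure on the supersets of $t\cup\{r\}$ for which the mean of $|s\setminus t|$ is at most $k+1$. Mixing this measure with the unit mass at $t$ in the proportion $k:1$ restores \eqref{mean}. Thus $\tilde c_{k,t}\in S_{k,t}$. Moreover, $c_{k,t\cup\{r\}}(e)=-\theta_k$, so
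\[
\tilde c_{k,t}(e)\le0,\qquad\|\tilde c_{k,t}-c_{k,t\cup\{r\}}\|\le\frac2{k+1}\le\delta .
\]
For $l\ne k$, Lemma \ref{l3} gives $\tilde c_{l,t}(e)\le1/k$.

It follows that $\psi_0:=\sup_{l,t}\tilde c_{l,t}$ is a sublinear majorant of $p$ with $\psi_0\le\varphi+\delta\|\cdot\|$ and $\psi_0(e)\le1/k$. Choose $\psi\in S^+_C(p)$ below $\psi_0$. By \eqref{high}, $\varphi(e)-\psi(e)\ge1-4/k\ge1-\delta$.
\end{proof}

\begin{remark}
The constant $1$ cannot be increased for the whole class of spaces in Theorem \ref{tC}. Consider the separable reflexive space $X=(\sum_n\ell_1^n)_{\ell_2}$. Let $p$ be any $1$-Lipschitz p.h. function on it, let $\varphi\in S^+_C(p)$, and let $\psi_j\le\varphi+\delta_j\|\cdot\|$ be sublinear majorants of $p$ with $\delta_j\to0$. We claim that $\limsup_j\sup_{B_1}(\varphi-\psi_j)\le1$.

Put $C:=\partial\varphi(0)\subset B^*$ and $C_j:=\partial\psi_j(0)\subset C+\delta_jB^*$. Then $\sup_{B_1}(\varphi-\psi_j)=\sup_{v\in C}\dist(v,C_j)$. By Proposition \ref{p1}, $\psi_j\to\varphi$ pointwise. Hence $\dist(v,C_j)\to0$ for each strongly exposed point $v$ of $C$. The closed convex hull of these points is $C$ \cite{Li}, so the same holds for every $v\in C$. Finally, any sequence $v_j\in C$ has a subsequence converging weakly to some $v\in C$. As $X^*$ is an $\ell_2$-sum of finite-dimensional spaces, along this subsequence
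\[
\limsup\|v_j-v\|^2=\limsup\|v_j\|^2-\|v\|^2\le1 .
\]
The claim follows.
\end{remark}

A Banach lattice that does not contain $\ell_1^n$ uniformly is superreflexive \cite[Section 1.f]{LT2}. Theorems \ref{tB} and \ref{tC} therefore give the following characterization.

\begin{corollary}
Let $X$ be isomorphic to a Banach lattice, for instance a space with an unconditional basis. The following statements are equivalent:

$(i)$ $X$ is superreflexive;

$(ii)$ \eqref{env} holds for every upper semicontinuous $f:X\to\R$ that is Lipschitz bounded from above;

$(iii)$ every Lipschitz p.h. function on $X$ has at least one stable majorant.
\end{corollary}

\section{Isolated minimal majorants and Demyanov--Rubinov superdifferentials}\label{s6}

We now show that even in Hilbert space the stable majorants need not be dense in $\Sigma^+(f)$, and that the infimum in \eqref{env} need not be attained for a Lipschitz function. By contrast, the infimum over the whole of $\Sigma^+(f)$ is always attained \cite[Theorem 3.2]{G}.

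\begin{theorem}\label{tD}
Let $X$ be an infinite-dimensional Banach space. There are a continuous seminorm $g$ and $2$-Lipschitz functions $f_0,f_1$ on $X$, with $f_0$ positively homogeneous, such that:

$(i)$ for $\theta=0,1$, the function $g$ belongs to $\Sigma^+(f_\theta)$ and is not stable, and every other $h\in\Sigma^+(f_\theta)$ satisfies $\sup_{B_1}|g-h|\ge1/2$;

$(ii)$ at some point $e\in X$, $g$ is the only member of $\Sigma^+(f_0)$ that takes the value $f_0(e)$;

$(iii)$ $g(x)>f_1(x)$ for all $x\in X$.
\end{theorem}

\begin{proof}
Choose $e\in X$ and $y_0\in X^*$ of norm one with $y_0(e)=1$. By the Krein--Krasnoselskii--Milman theorem \cite[Lemma 2.c.8]{LT1}, a subspace of dimension greater than that of a finite-dimensional subspace $F$ contains a unit vector at distance $1$ from $F$. So we can choose successively $y_1,y_2,\ldots\in X^*$ of norm one with
\[
y_m(e)=0,\qquad\dist\bigl(y_m,\operatorname{span}\{y_0,\dots,y_{m-1}\}\bigr)=1 .
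\]
Put $g:=\sup_{m\ge1}|y_m|$ and $Z_M:=\bigcap_{m=0}^M\ker y_m$. The restriction of $y_{M+1}$ to $Z_M$ has norm one, whence
\begin{equation}\label{Z}
\sup_{B_1\cap Z_M}g=1\quad\text{for every }M .
\end{equation}

The function $\chi(s):=\frac12(\sqrt{1+s^2}-s)$ is positive, convex and $1$-Lipschitz, and it tends to $0$ as $s\to+\infty$. For $\theta\in\{0,1\}$ define the concave functions
\[
q_0:=-\theta\,\chi\circ y_0,\qquad q_m^\pm:=\min\Bigl\{\pm y_m,\ \frac{y_0}m-\theta\Bigr\}+q_0\quad(m\ge1),
\]
and let $f_\theta$ be their upper envelope. It is $2$-Lipschitz, and it is p.h. for $\theta=0$. We have $f_\theta\le g+q_0$, so $g$ is a majorant and $(iii)$ holds. Note also that
\begin{equation}\label{lim}
\lim_{s\to+\infty}q_m^\pm(x+se)=\pm y_m(x)\quad\text{for all }x\in X .
\end{equation}

Let $h\in\Sigma^+(f_\theta)$. It is continuous by (G2), so there are continuous affine functions with $q_0\le a_0\le h$ and $q_m^\pm\le a_m^\pm\le h$. Since $a_0$ is bounded from below on $\ker y_0$, its linear part is a multiple of $y_0$. Likewise, the linear part of $a_m^\pm$ has the form
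\[
\pm\alpha_m^\pm y_m+\beta_m^\pm y_0 .
\]
The function $q_m^\pm$ is bounded from below on $\{y_0=0,\ \pm y_m\ge0\}$ and on the ray $\{se\mid s\ge0\}$. Hence $\alpha_m^\pm\ge0$ and $\beta_m^\pm\ge0$.

Suppose first that all $\beta_m^\pm$ vanish. Then each $a_m^\pm$ is constant in the direction $e$, and \eqref{lim} gives $a_m^\pm\ge\pm y_m$. Thus $h\ge g$, and $h=g$ by minimality. This case occurs whenever $h\le g$, because $g(se)=0$ for all $s$. By (G1), $g\in\Sigma^+(f_\theta)$.

Now let $h\ne g$, so that $\beta_j^++\beta_j^->0$ for some $j$. Then a convex combination $b$ of $a_j^+$ and $a_j^-$ has the form
\[
b=\kappa y_0-c\quad\text{with }\kappa>0 .
\]
Indeed, if $\alpha_j^+$ and $\alpha_j^-$ are both positive, take the weights that cancel $y_j$. If one of them is zero, take the corresponding function itself. Its coefficient of $y_0$ is positive, since by \eqref{lim} no constant majorizes $q_j^\pm$. When $\theta=0$ we have $h(0)=q_j^\pm(0)=0$, so that $c=0$.

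In either case we can choose an integer $M\ge j$ with $M\kappa\ge2$ and $M\theta\kappa\ge2c$. Let $m>M$. At points where $y_0\le m\theta$ we have $q_m^\pm\le q_0\le a_0$. At the remaining points
\[
q_m^\pm\le y_0/m\le\kappa y_0/2\le b .
\]
Thus $\max\{a_0,a_1^\pm,\dots,a_M^\pm\}$ is a convex majorant of $f_\theta$ below $h$, and it equals $h$. In particular $h$ is constant on $Z_M$. Since $g(0)=0$, \eqref{Z} yields $\sup_{B_1}|g-h|\ge1/2$. For $\theta=0$ we also get $h(e)\ge\kappa>0=f_0(e)=g(e)$, which is $(ii)$.

Finally, for every $M\ge1$ the function $\max\{0,y_0/M,|y_1|,\dots,|y_M|\}$ is a convex majorant of $f_\theta$ that lies below $g+w/M$ and vanishes on $Z_M$. By \eqref{Z}, $g$ is not stable.
\end{proof}

Combining this theorem with Propositions \ref{p1} and \ref{p2}, we obtain the exact range of the Bishop--Phelps property.

\begin{corollary}
For a Banach space $X$ the following statements are equivalent:

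$(i)$ $X$ is finite-dimensional;

$(ii)$ all minimal convex majorants of every Lipschitz function on $X$ are stable;

$(iii)$ for every Lipschitz $f:X\to\R$, the supporting members of $\Sigma^+(f)$ are dense in $\Sigma^+(f)$ for uniform convergence on bounded sets.
\end{corollary}

\begin{remark}
If a Lipschitz function is directionally differentiable at a point, with directional derivative $p$, its Demyanov--Rubinov superdifferential there is $S^+_C(p)$ \cite[Section 5]{G}. A p.h. function is its own directional derivative at the origin. So Theorem \ref{tC} gives a superdifferential without stable elements. Theorem \ref{tD} gives one that has an isolated element, and hence is disconnected, for the uniform distance on $B_1$. It has other elements, because the last majorants in the proof do not lie above $g$. For a continuous concave function, on the other hand, the superdifferential is convex and all its elements are stable.
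\end{remark}

\section{Conclusion}

The family $\Sigma^+_{Lip}(f)$ recovers an upper semicontinuous function that is Lipschitz bounded from above on any normed space, but it inherits the other properties of the Legendre--Fenchel transform only in part. Stability of all its members and density of the supporting ones are guaranteed exactly in finite dimensions. In dimension $n\ge2$, the best stability constant that can be guaranteed for some minimal majorant of a Lipschitz p.h. function is $n-1$. The stable members recover $f$ in superreflexive spaces, and they can be absent in every space containing $\ell_1^n$ uniformly.

One case is not decided here. There are Banach spaces that are not superreflexive and do not contain $\ell_1^n$ uniformly; the first was constructed by James \cite{Ja}. We do not know whether every Lipschitz function on such a space has a stable minimal convex majorant.

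\end{document}
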